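# A short proof of a corrected convergence theorem for two-time-scale adaptive Monte Carlo variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawai (2007) tunes a control variate and an importance sampling drift by two-time-scale stochastic approximation, and states that they converge almost surely to a unique optimum. Two counterexamples show that this is false as printed. A corrected theorem is proved by a short supermartingale argument. The payoff must have a moment of order above four and must not be linear in the terminal Brownian value. The constraint sets must grow slowly, unless the algorithm restarts instead of projecting. The variance then converges to a critical value, and the adaptive estimator obeys a strong law and a mixed normal central limit theorem. If the critical point is unique, Kawai's convergence and limit theorems follow, the studentized limit requiring nonzero variance.

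*Keywords:* Control variates, importance sampling, Monte Carlo methods, stochastic approximation, supermartingales, two time scales.

*Mathematics Subject Classification:* 65C05, 62L20, 60G42.

## 1 Introduction

This paper revisits the adaptive Monte Carlo method of Kawai [8] in three steps: (i) we prove convergence of its parameter search by using the variance itself as a Lyapunov function, (ii) we deduce the limit theorems for the estimator, and (iii) we show by example why the original statements need correcting.

The main results of [8] are Theorems 4.2 and 4.3, on convergence to the unique optimum under either ordering of the time scales, and their consequence, Theorem 5.1. *They cannot be proved in the printed generality.* There are two obstacles.

* Uniqueness of the optimum is derived in [8] from a convexity claim which is false. The limit can depend on the starting point (Example 6.1). We prove a theorem that allows several critical points, and obtain the limit claimed in [8] whenever there is only one.
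* The constraint sets are only required in [8] to be "suitable". Without a growth restriction the projected iterates can diverge (Example 6.2). We give an explicit sufficient condition, which is not needed if projection is replaced by restarting.

We also set aside degenerate payoffs. Those linear in the terminal Brownian value are excluded throughout, and the studentized central limit theorem assumes positive variance. The proofs in [8] use this positivity as well.

The argument in [8] analyzes four auxiliary single-time-scale recursions. It then invokes truncation theory such as that of Chen and Zhu [5], the two-time-scale theorem of Borkar [4], and the limit theorems of Arouna [2]. Later results do not apply directly. Lelong [10] simplifies the truncation theory, but for one step size and a mean field directed towards a unique root. The martingale treatment of two time scales by Vidyasagar [13] assumes globally Lipschitz mean fields, which we do not have.

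Our proof rests on the fact that both updates descend the same function $V$. For each level $b$, the capped variance $\min(V,b)$ is an almost supermartingale, whatever the ratio of the step sizes and whatever is done at a truncation. No limiting differential equation or auxiliary recursion is needed, and one argument covers both orderings. No result of [8] is used.

The closest work in method is that of Patel, Zhang and Tian [11]. They apply the Robbins–Siegmund lemma to untruncated stochastic gradient descent with matrix step sizes, and obtain a convergence-or-divergence alternative under local assumptions. Proposition 4.1 is an alternative of that kind which accommodates truncations. Capping a Lyapunov function is a familiar localization device, and slowly expanding projections are studied by Andrieu and Vihola [1]. Section 5 follows Lapeyre and Lelong [9], with a random limiting variance. Joint convexity does hold when the sampling law is optimized nonparametrically; see Henderson and Pasupathy [7].

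Section 2 fixes notation and quotes the martingale results we need. Section 3 studies the variance. Sections 4 and 5 contain the convergence and limit theorems, Section 6 gives the counterexamples, and Section 7 concludes.

## 2 Preliminaries

Let $W$ be a standard Brownian motion in $\mathbb R^d$ on $[0,T]$, and write $Z:=W_T$. We wish to compute $C:=\mathbb E[F]$, where $F=F(W)$ is a real functional of the path. We assume throughout that
$$
\mathbb E|F|^{4c}<\infty\ \text{ for some } c>1,\qquad \mathbb P(F\neq\langle a,Z\rangle)>0\ \text{ for every } a\in\mathbb R^d. \tag{2.1}
$$
The first condition is that of [8]. If the second fails, then $\theta=a$ below gives zero variance for every drift, so there is no unique optimum.

Let $W^{(1)},W^{(2)},\dots$ be independent copies of $W$, and let $\mathbb E_n$ denote conditional expectation given the first $n$. The letter $K$ denotes a finite constant that may change from line to line. We use the following classical facts.

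**(RS)** (Robbins and Siegmund [12].) Let $U_n,A_n,S_n\ge0$ be adapted, with $\mathbb E_nU_{n+1}\le U_n+A_n-S_n$. Almost surely on $\{\sum A_n<\infty\}$, the sequence $U_n$ has a finite limit and $\sum S_n<\infty$.

**(LLN)** ([6, Theorem 2.18].) If $\xi_k$ are martingale differences with $\sum k^{-2}\mathbb E_{k-1}\xi_k^2<\infty$ a.s., then $n^{-1}\sum_{k\le n}\xi_k\to0$ a.s.

**(CLT)** ([6, Corollary 3.1].) Let $\xi_k$ be square integrable martingale differences. Suppose that, in probability, $n^{-1}\sum_{k\le n}\mathbb E_{k-1}\xi_k^2$ tends to a finite random variable $v$, and $n^{-1}\sum_{k\le n}\mathbb E_{k-1}[\xi_k^2\mathbb 1(|\xi_k|>a\sqrt n)]\to0$ for every $a>0$. Then $(n^{-1/2}\sum_{k\le n}\xi_k,\,v)$ converges in law to $(\sqrt v\,N,\,v)$, where $N$ is standard normal and independent of $v$.

## 3 Combination of control variates and importance sampling

For $x=(\theta,\lambda)\in\mathbb R^d\times\mathbb R^d$, set
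$$
X_\theta:=F-\langle\theta,Z\rangle,\qquad L_\lambda:=e^{-\langle\lambda,Z\rangle+T\|\lambda\|^2/2}.
$$
The Monte Carlo summand $Y(x,W)$ is $L_\lambda X_\theta$ evaluated on the shifted path $(W_t+t\lambda)_{t\le T}$. The Cameron–Martin formula gives $\mathbb E[Y^p]=\mathbb E[L_\lambda^{p-1}X_\theta^p]$ for $p=1,2,4$. Thus $Y$ has mean $C$ and variance
$$
V(x):=\mathbb E[L_\lambda X_\theta^2]-C^2=\mathbb E\big[L_\lambda(X_\theta-C/L_\lambda)^2\big], \tag{3.1}
$$
which is called $V_3$ in [8]. The gradient of $L_\lambda X_\theta^2$ in $(\theta,\lambda)$ is $G=(G_2,G_1)$, where
$$
G_2(x,W):=-2L_\lambda X_\theta Z,\qquad G_1(x,W):=L_\lambda X_\theta^2\,(T\lambda-Z).
$$

**Lemma 3.1.**

*(i) The function $V$ is $C^2$, with $\nabla V=\mathbb E[G]$. Both $\mathbb E\|G\|^2$ and $\mathbb E[Y^4]$ are locally bounded in $x$.*

*(ii) The matrices $\mathrm{Hess}_\theta V$ and $\mathrm{Hess}_\lambda V$ are positive definite, and $V(x)\to\infty$ as $\|x\|\to\infty$.*

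*(iii) There are finite constants $\rho$ and $\rho_m$, $m\in\mathbb N$, such that*
$$
\langle\lambda,\nabla_\lambda V(x)\rangle\ge0\ \text{ if }\|\lambda\|\ge\rho,\qquad
\langle\theta,\nabla_\theta V(x)\rangle\ge0\ \text{ if }\|\theta\|\ge\rho_m\text{ and }\|\lambda\|\le m .
$$

*Proof.* For $x$ in a bounded set, the quantity $K(1+F^2)e^{K\|Z\|}$ dominates $L_\lambda X_\theta^2$, its first two derivatives, and $L_\lambda^{3/2}X_\theta^2$. It is square integrable by Hölder's inequality. This proves (i).

The two Hessians are
$$
2\,\mathbb E[L_\lambda ZZ']\quad\text{and}\quad \mathbb E\big[L_\lambda X_\theta^2\big(TI_d+(T\lambda-Z)(T\lambda-Z)'\big)\big],
$$
which are positive definite because $X_\theta$ is not a.s. zero. By (2.1), the Gram matrix of $F$ and the coordinates of $Z$ is positive definite. It remains so when the expectations are restricted to $\{\|Z\|\le R\}$, with $R$ large. Hence, for some $\kappa>0$,
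$$
V(\theta,\lambda)+C^2\ge\kappa\,(1+\|\theta\|^2)\,e^{T\|\lambda\|^2/2-R\|\lambda\|}. \tag{3.2}
$$
This completes (ii).

Since $V(\theta,0)+C^2\le K(1+\|\theta\|^2)$, the bound (3.2) gives $V(\theta,\lambda)\ge V(\theta,0)$ for all large $\|\lambda\|$, uniformly in $\theta$. By convexity in $\lambda$, we then have $\langle\lambda,\nabla_\lambda V\rangle\ge V(\theta,\lambda)-V(\theta,0)\ge0$. Likewise, $\langle\theta,\nabla_\theta V\rangle\ge V(\theta,\lambda)-V(0,\lambda)\ge0$ for all large $\|\theta\|$, uniformly in $\|\lambda\|\le m$. □

By (ii), $V(\cdot,\lambda)$ and $V(\theta,\cdot)$ have unique critical points $h(\lambda)$ and $g(\theta)$, which are minimizers. The implicit function theorem makes $h$ and $g$ continuously differentiable. As in [8], put
$$
V_4(\lambda):=V(h(\lambda),\lambda),\qquad V_5(\theta):=V(\theta,g(\theta)).
$$
The chain rule gives $\nabla V_4(\lambda)=(\nabla_\lambda V)(h(\lambda),\lambda)$ and $\nabla V_5(\theta)=(\nabla_\theta V)(\theta,g(\theta))$. So the critical points of $V$, $V_4$ and $V_5$ correspond bijectively. As $V$ attains its minimum, we obtain the following.

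**Corollary 3.2.** *The gradient $\nabla V_4$ has a unique root $\lambda^\dagger$ if and only if $\nabla V_5$ has a unique root $\theta^\dagger$, if and only if $V$ has a unique critical point $x^\dagger$. In that case $x^\dagger$ is the only minimizer of $V$, and*
$$
x^\dagger=(h(\lambda^\dagger),\lambda^\dagger)=(\theta^\dagger,g(\theta^\dagger)).
$$

In particular, this applies whenever $V_4$ or $V_5$ is strictly convex, and the two optima of [8] then coincide.

## 4 Parameter search with two-time-scale stochastic approximation

Let $\delta_n,\varepsilon_n>0$ be deterministic, put $\gamma_n^2:=\delta_n^2+\varepsilon_n^2$, and assume
$$
\sum_n\min(\delta_n,\varepsilon_n)=\infty,\qquad\sum_n\gamma_n^2<\infty. \tag{4.1}
$$
This covers both regimes of [8], where the two sequences are square summable but not summable, and either $\varepsilon_n/\delta_n\to0$ or $\delta_n/\varepsilon_n\to0$.

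Let $(H_k^\theta)_{k\ge0}$ and $(H_k^\lambda)_{k\ge0}$ be nested sequences of compact convex sets containing $0$, each with union $\mathbb R^d$. Convexity ensures that closest points are unique. It also ensures that every bounded set lies in some $H_k:=H_k^\theta\times H_k^\lambda$.

Start from a fixed $x_0\in H_0$, with counters $\sigma_1(0)=\sigma_2(0)=0$. Given $x_n=(\theta_n,\lambda_n)$, form the proposal
$$
y_{n+1}:=\big(\theta_n-\delta_nG_2(x_n,W^{(n+1)}),\ \lambda_n-\varepsilon_nG_1(x_n,W^{(n+1)})\big). \tag{4.2}
$$
If it lies in $H^\theta_{\sigma_2(n)}\times H^\lambda_{\sigma_1(n)}$, then $x_{n+1}:=y_{n+1}$. Otherwise a *truncation* occurs. The counter of each component lying outside its set increases by one, and one of the following rules is applied.

* **Projection**, as in [8]: $x_{n+1}$ is the closest point to $y_{n+1}$ in $H^\theta_{\sigma_2(n)}\times H^\lambda_{\sigma_1(n)}$.
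* **Restart**, as in [5, 10]: $x_{n+1}:=x_0$.

In both cases $x_n\in H_n$. For projection we shall need the growth condition
$$
\sum_n\gamma_n^2M_n<\infty,\qquad M_n:=\sup_{x\in H_n}\mathbb E\|G(x,W)\|^2. \tag{4.3}
$$
By Lemma 3.1(i), any step sizes satisfying (4.1) admit such sets, namely balls whose radii increase slowly enough. More explicitly, Hölder's inequality gives $\mathbb E\|G\|^2\le Ke^{K\|x\|^2}$. So if $\gamma_n=O(n^{-\beta})$ with $\beta>1/2$, radii of order $o(\sqrt{\ln n})$ suffice.

### 4.1 Convergence of the algorithm

Write
$$
S_n:=\delta_n\|\nabla_\theta V(x_n)\|^2+\varepsilon_n\|\nabla_\lambda V(x_n)\|^2 .
$$

**Proposition 4.1.** *Under either rule, $V(x_n)$ converges a.s. to some $v\in[0,\infty]$. Almost surely on $\{v<\infty\}$, there are finitely many truncations and $\sum S_n<\infty$.*

*Proof.* Fix $b>0$, and let $\Phi:=\min(V,b)$ and $D:=\{V\le b\}$. The set $D$ is compact. For all $x$ and $y$,
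$$
\Phi(y)\le\Phi(x)+\mathbb 1_D(x)\big(\langle\nabla V(x),y-x\rangle+K\|y-x\|^2\big). \tag{4.4}
$$
For $x\notin D$ this is trivial, since $\Phi(x)=b$. For $x\in D$ and $\|y-x\|\le1$ it follows from $\Phi(y)\le V(y)$ and Taylor's formula. For $x\in D$ and $\|y-x\|>1$ it holds once $K\ge b+\sup_D\|\nabla V\|$.

By Lemma 3.1(i),
$$
\mathbb 1_D(x_n)\,\mathbb E_n\|y_{n+1}-x_n\|^2\le K\gamma_n^2. \tag{4.5}
$$
Hence (4.4) gives $\mathbb E_n\Phi(y_{n+1})\le\Phi(x_n)-\mathbb 1_D(x_n)S_n+K\gamma_n^2$.

Choose $k$ with $D\subset H_k$. Let $J_{n+1}$ be the indicator that a counter smaller than $k$ increases at step $n+1$, so that $\sum J_n\le2k$. At any other truncation we have $y_{n+1}\notin D$, and so $\Phi(x_{n+1})\le b=\Phi(y_{n+1})$. Thus $\Phi(x_{n+1})\le\Phi(y_{n+1})+bJ_{n+1}$ at every step, and
$$
\mathbb E_n\Phi(x_{n+1})\le\Phi(x_n)-\mathbb 1_D(x_n)S_n+K\gamma_n^2+b\,\mathbb E_nJ_{n+1}. \tag{4.6}
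$$
The last two terms have summable expectations. By (RS), almost surely $\Phi(x_n)$ converges and $\sum\mathbb 1_D(x_n)S_n<\infty$. As this holds for all integers $b$, the sequence $V(x_n)$ has a limit $v\in[0,\infty]$.

On $\{v<b\}$ we have $x_n\in D$ eventually, so $\sum S_n<\infty$. Summing the expectations in (4.5) shows that $y_{n+1}-x_n\to0$ a.s. on this event. All proposals therefore lie in a single $H_j$, and neither counter can exceed $j$. □

**Proposition 4.2.** *Under the restart rule, or under the projection rule with (4.3), we have $v<\infty$ a.s.*

*Proof.* Consider restarting. If $v=\infty$, then $x_n=x_0$ only finitely often, so there are finitely many truncations. The iterates then stay in a compact set, on which $V$ is bounded. This is a contradiction.

For projection, let $\psi_r(u):=\max(\|u\|-r,0)^2$ be the squared distance from $u$ to the ball of radius $r$ about $0$. Comparison with the point of that ball closest to $u$ gives
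$$
\psi_r(u+w)\le\psi_r(u)+\langle\nabla\psi_r(u),w\rangle+\|w\|^2 .
$$
Here $\nabla\psi_r(u)$ is a nonnegative multiple of $u$, and it vanishes if $\|u\|\le r$. Projection onto a convex set containing $0$ does not increase the norm, so it does not increase $\psi_r$. Lemma 3.1(iii) therefore yields
$$
\mathbb E_n\psi_\rho(\lambda_{n+1})\le\psi_\rho(\lambda_n)+\gamma_n^2M_n .
$$
By (RS) and (4.3), $(\lambda_n)$ is a.s. bounded. In the same way,
$$
\mathbb E_n\psi_{\rho_m}(\theta_{n+1})\le\psi_{\rho_m}(\theta_n)+\gamma_n^2M_n+\delta_n\big|\langle\nabla\psi_{\rho_m}(\theta_n),\nabla_\theta V(x_n)\rangle\big|\,\mathbb 1(\|\lambda_n\|>m).
$$
By (RS), $(\theta_n)$ is a.s. bounded on $\{\sup_n\|\lambda_n\|\le m\}$. Taking the union over $m$ shows that $(x_n)$ is a.s. bounded. □

We can now prove the corrected form of Theorems 4.2 and 4.3 of [8].

**Theorem 4.3.** *Assume (2.1) and (4.1), and use either the restart rule or the projection rule with (4.3). Almost surely, there are finitely many truncations, $(x_n)$ is bounded, and $V(x_n)$ converges to a possibly random critical value $v$ of $V$. If $V$ has a unique critical point, then*
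$$
(\theta_n,\lambda_n)\longrightarrow(h(\lambda^\dagger),\lambda^\dagger)=(\theta^\dagger,g(\theta^\dagger))\qquad\text{a.s.}
$$

*Proof.* Propositions 4.1 and 4.2 give finitely many truncations, hence boundedness. They also give $V(x_n)\to v<\infty$ and
$$
\sum_n\min(\delta_n,\varepsilon_n)\|\nabla V(x_n)\|^2<\infty .
$$
By (4.1), $\liminf\|\nabla V(x_n)\|=0$. So some limit point of $(x_n)$ is critical, and $v$ is its value. If the critical point is unique, then $v=\min V$. Every limit point is then a minimizer, and equals $x^\dagger$ by Corollary 3.2. □

### 4.2 Several critical points

The next result describes the iterates when uniqueness fails, and is not needed elsewhere. Its proof adapts a classical argument for gradient methods; compare Bertsekas and Tsitsiklis [3].

**Proposition 4.4.** *In the setting of Theorem 4.3, suppose that $\varepsilon_n/\delta_n$ or $\delta_n/\varepsilon_n$ is bounded. Almost surely, every limit point of $(x_n)$ is a critical point of $V$. If the critical points are isolated, then $x_n$ converges a.s. to one of them.*

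*Proof.* Suppose $\varepsilon_n\le K\delta_n$. In the other case, exchange the two components and use $g$ in place of $h$.

For each $b$, (4.5) shows that the martingale with increments $\mathbb 1_D(x_n)(y_{n+1}-\mathbb E_ny_{n+1})$ is bounded in $L^2$, hence convergent. Together with Theorem 4.3, this gives, on almost every path,
$$
\|\theta_m-\theta_n\|\le K\sum_{k=n}^{m-1}\delta_k+o(1),\qquad\|\lambda_m-\lambda_n\|\le K\sum_{k=n}^{m-1}\varepsilon_k+o(1). \tag{4.7}
$$
Here $K$ depends on the path, and $o(1)\to0$ as $n\to\infty$, uniformly in $m\ge n$.

Let $x_{n_j}\to x^*=(\theta^*,\lambda^*)$, and suppose that $\|\nabla_\theta V\|^2\ge a>0$ near $x^*$. For $t>0$, let $I_j$ consist of the indices $m\ge n_j$ with $\sum_{k=n_j}^{m-1}\delta_k\le t$. Then $\sum_{m\in I_j}\delta_m>t$. For small $t$ and large $j$, (4.7) keeps $x_m$ near $x^*$ for all $m\in I_j$. Hence $\sum_{m\ge n_j}S_m\ge at$ for all large $j$, contradicting $\sum S_n<\infty$. Every limit point thus satisfies $\theta^*=h(\lambda^*)$, and so $\theta_n-h(\lambda_n)\to0$.

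Repeat the argument with $\varepsilon$ and $\nabla_\lambda V$ in place of $\delta$ and $\nabla_\theta V$. On the new sets $I_j$, the second bound in (4.7) keeps $\lambda_m$ near $\lambda^*$. Then $\theta_m=h(\lambda_m)+o(1)$ stays near $\theta^*$. We conclude that $\nabla_\lambda V(x^*)=0$.

Finally, the limit set of a bounded sequence with vanishing increments is connected. This gives the last assertion. □

## 5 Adaptive Monte Carlo variance reduction

Put $Y_k:=Y(x_{k-1},W^{(k)})$, and define
$$
EM_n:=\frac1n\sum_{k=1}^nY_k,\qquad EV_n^2:=\frac1n\sum_{k=1}^nY_k^2-EM_n^2 .
$$

**Theorem 5.1.** *Under the assumptions of Theorem 4.3, $EM_n\to C$ and $EV_n^2\to v$ a.s., and*
$$
\sqrt n\,(EM_n-C)\overset{\mathscr L}{\to}\sqrt v\,N,
$$
*where $N$ is standard normal and independent of $v$. Moreover:*

*(i) If $V$ has a unique critical point, then $v$ is the constant $V_4(\lambda^\dagger)=V_5(\theta^\dagger)=\min V$.*

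*(ii) If $\min V>0$, then $\sqrt n\,(EM_n-C)/EV_n\overset{\mathscr L}{\to}\mathscr N(0,1)$, with or without uniqueness.*

*Proof.* Since $x_{k-1}\in H_{k-1}$, each $Y_k$ has a finite fourth moment. We have $\mathbb E_{k-1}Y_k=C$ and $\mathbb E_{k-1}Y_k^2=C^2+V(x_{k-1})\to C^2+v$. As $(x_n)$ is a.s. bounded, Lemma 3.1(i) gives $\sup_k\mathbb E_{k-1}Y_k^4<\infty$ a.s. Applying (LLN) to $Y_k-C$ and to $Y_k^2-\mathbb E_{k-1}Y_k^2$ proves the two almost sure limits.

For $\xi_k:=Y_k-C$, the averaged conditional variances tend to $v$. The Lindeberg sum is at most $a^{-2}n^{-2}\sum_{k\le n}\mathbb E_{k-1}\xi_k^4$, which tends to zero a.s. So (CLT) applies. Its joint convergence and $EV_n\to\sqrt v$ give (ii), while (i) follows from Theorem 4.3. □

By (3.1), the condition $\min V>0$ excludes only the payoffs
$$
F=\langle\theta,Z\rangle+Ce^{\langle\lambda,Z\rangle-T\|\lambda\|^2/2}, \tag{5.1}
$$
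for which a single sample with parameters $(\theta,\lambda)$ returns $C$ exactly.

## 6 Counterexamples

Let $d=T=1$ and $B:=2W_{1/2}-W_1$. Then $B$ is standard normal and independent of $Z$. Both payoffs below satisfy (2.1) and the correlation assumption $\mathbb E[FZ]\ne0$ of [8].

**Example 6.1 (Two local minima).** Take $F=e^{Z/2-1/8}+\eta B$ with $\eta\ge0$. For $\eta=0$ this is a normalized Black–Scholes stock price, and for $\eta>0$ we have $\min V>0$. Gaussian integration gives
$$
V(\theta,\lambda)=e^{\lambda^2}\Big(e^{1/4-\lambda}-2\theta(\tfrac12-\lambda)e^{-\lambda/2}+\theta^2(1+\lambda^2)+\eta^2\Big)-1,
$$
and hence
$$
V_4(\lambda)=e^{\lambda^2-\lambda}\Big(e^{1/4}-\frac{(\lambda-1/2)^2}{1+\lambda^2}\Big)-1+\eta^2e^{\lambda^2}.
$$
For $\eta=0$,
$$
V_4(\tfrac12)=0,\qquad V_4(0)=e^{1/4}-\tfrac54>0.034,\qquad V_4(-\tfrac12)=e-1-\tfrac45e^{3/4}<0.025 .
$$
Also, $V$ has no zero with $\lambda\le0$, as one sees by letting $Z\to\infty$ in (5.1).

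Let $m_\pm$ be the minimum of $V$ on $\{\pm\lambda\ge0\}$, attained at $x_\pm$. Since $V$ increases with $\eta$, for all sufficiently small $\eta\ge0$ we have
$$
m_+<m_-<b:=0.03<\min_\theta V(\theta,0).
$$
So $x_+$ and $x_-$ are local minima at different levels, and neither $V_4$ nor $V_5$ is convex. The error in [8] lies in the proofs of its Proposition 4.1 and Theorem 4.3, which discard the mixed derivatives. In general, with subscripts denoting derivatives at $(h(\lambda),\lambda)$,
$$
\mathrm{Hess}\,V_4=V_{\lambda\lambda}-V_{\lambda\theta}V_{\theta\theta}^{-1}V_{\theta\lambda}.
$$

The algorithm can be trapped at either level. The compact set $D=\{V\le b\}$ misses the line $\lambda=0$, so it splits into two parts $D_\pm\ni x_\pm$. Let $\Phi_\pm$ equal $V$ on $D_\pm$ and $b$ elsewhere. Inequality (4.4) holds for $\Phi_\pm$ and $D_\pm$ by the same proof, with the threshold $1$ replaced by the distance from $D$ to that line.

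Take any algorithm covered by Theorem 4.3 with $H_0\supset D$, and start it at $x_\pm$. Then $J_n\equiv0$, and the argument for (4.6) gives
$$
\mathbb E\,\Phi_\pm(x_n)\le m_\pm+K\sum_k\gamma_k^2,
$$
where $K$ does not depend on the step sizes. Put $\zeta:=\min(m_--m_+,\,b-m_-)$, and scale both step sequences by a constant so that $K\sum\gamma_k^2\le\zeta/2$. Since $\Phi_\pm\ge m_\pm$, Fatou's lemma and Markov's inequality show that $\liminf\Phi_\pm(x_n)<m_\pm+\zeta\le b$ with probability at least $1/2$. On this event $v\in[m_\pm,m_\pm+\zeta)$.

These two intervals are disjoint. Hence, in either regime, neither $x_n$ nor $EV_n^2$ has an almost sure limit determined by $F$ alone. This contradicts Theorems 4.2, 4.3 and 5.1(i)–(ii) of [8].

**Example 6.2 (Divergence under projection).** Take $F=Z+B$. Then
$$
V(\theta,\lambda)=e^{\lambda^2}\big(1+(1-\theta)^2(1+\lambda^2)\big),
$$
whose only critical point is $(1,0)$. Use the projection rule with $x_0=(0,0)$ and $\varepsilon_n\ge10^{-3}/(n+1)$. Take the constraint sets of the numerical section of [8]:
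$$
H_n^\theta=H_n^\lambda=[-r_n,r_n],\qquad r_n=100\ln(100(n+1)).
$$

The first proposal for $\lambda$ is $\varepsilon_0F^2Z$, so it is projected with positive probability. Suppose $\lambda$ has been projected at each of the first $n\ge1$ steps. Then $\sigma_1(n)=n$ and $|\lambda_n|=r:=r_{n-1}$. Note that $e^{r^2/32}\ge(100n)^{1400}$.

The next sample satisfies $|Z|\le r/4$ and $|B+(1-\theta_n)Z|\ge e^{-r^2/16}$, except on an event of conditional probability at most
$$
2e^{-r^2/32}+e^{-r^2/16}\le3(100n)^{-1400}.
$$
When both inequalities hold,
$$
\varepsilon_n|G_1|\ge\tfrac34\,r\,\varepsilon_ne^{r^2/8}\ge3r .
$$
The proposal for $\lambda$ then has modulus at least $2r>r_n$, and is projected again. The exceptional probabilities sum to less than one. So with positive probability, $\lambda$ is projected at every step and $|\lambda_n|\to\infty$. Condition (4.3) therefore cannot simply be deleted from Theorem 4.3, even when the critical point is unique.

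## 7 Concluding remarks

The convergence proof comes down to inequality (4.6), together with an argument that the iterates do not escape to infinity. Separation of the time scales plays no role in it, and equal step sizes are allowed. Under the assumptions of Theorem 4.3 and $\min V>0$, the usual confidence intervals are asymptotically valid even if the search settles at a critical point that is not optimal. We have not determined which payoffs give a unique critical point. In particular, we leave this open for the Asian option considered in [8].

## References

[1] Andrieu, C., Vihola, M. (2014) Markovian stochastic approximation with expanding projections, *Bernoulli*, **20**, 545-579.

[2] Arouna, B. (2004) Adaptive Monte Carlo method, a variance reduction technique, *Monte Carlo Methods and Applications*, **10**, 1-24.

[3] Bertsekas, D.P., Tsitsiklis, J.N. (2000) Gradient convergence in gradient methods with errors, *SIAM Journal on Optimization*, **10**, 627-642.

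[4] Borkar, V.S. (1997) Stochastic approximation with two time scales, *Systems & Control Letters*, **29**, 291-294.

[5] Chen, H.-F., Zhu, Y. (1986) Stochastic approximation procedures with randomly varying truncations, *Scientia Sinica Series A*, **29**, 914-926.

[6] Hall, P., Heyde, C.C. (1980) *Martingale Limit Theory and Its Application*, Academic Press.

[7] Henderson, S.G., Pasupathy, R. (2026) Combining control variates and likelihood ratios for variance reduction in simulation, arXiv:2611.40226.

[8] Kawai, R. (2007) Adaptive Monte Carlo variance reduction with two-time-scale stochastic approximation, *Monte Carlo Methods and Applications*, **13**, 197-217.

[9] Lapeyre, B., Lelong, J. (2011) A framework for adaptive Monte Carlo procedures, *Monte Carlo Methods and Applications*, **17**, 77-98.

[10] Lelong, J. (2008) Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions, *Statistics & Probability Letters*, **78**, 2632-2636.

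[11] Patel, V., Zhang, S., Tian, B. (2022) Global convergence and stability of stochastic gradient descent, *Advances in Neural Information Processing Systems*, **35**; arXiv:2110.01663.

[12] Robbins, H., Siegmund, D. (1971) A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, 233-257.

[13] Vidyasagar, M. (2026) Convergence of two time-scale stochastic approximation: a martingale approach, arXiv:2603.14481.
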